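\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Which Objectives Guarantee Equilibrium in the\\ Hotelling-Downs Model with Limited Attraction?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which objectives of the agents guarantee a pure Nash equilibrium in spatial competition with limited attraction, and in congestion games in general. An objective turns the vector $s$ of supports into utilities. We assume that it is anonymous, nondecreasing in an agent's own support and nonincreasing in the supports of her rivals. We prove three characterizations.

First, suppose that being tied with a rival gives no protection against low utility. Then, with no continuity assumption, equilibrium is guaranteed in all congestion games exactly when each agent maximizes her support minus a common benchmark, up to criteria shared by all agents.
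Second, suppose that the objective is continuous and values own support above that of any single rival. Then equilibrium is guaranteed in all attraction games, of any total client mass, exactly when the objective has the form $\varphi(s_i-h(s))$. Necessity holds on the line with at most two available locations per agent, and in the plane with free location.
Third, among rules that divide a fixed prize according to vote shares, equilibrium is guaranteed in all attraction games with positive supports exactly by the rank-order rules with at most one intermediate prize. If a landslide must bring almost the whole prize, only winner-takes-all remains: every other such rule fails on the uniform interval with free location, for suitable unequal widths.
\end{abstract}

\section{Introduction}

The model of Hotelling~\cite{hotelling} and Downs~\cite{downs} describes where firms open shops and where candidates stand. Clients are spread along a line, and each goes to the nearest agent. Two agents meet at the median, but with more agents a pure Nash equilibrium often fails to exist~\cite{eaton,osborne}.

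Feldman \emph{et al.}~\cite{feldman} proposed a variant in which an agent attracts only nearby clients, and a client picks at random among the agents that attract her. Shen and Wang~\cite{shen} studied it for arbitrary client densities and two objectives. When agents maximize support, they obtained an equilibrium from a potential function. When agents want to win, they proved existence for equal widths, provided that there are at most three agents or the width is at least $1/2$. They also showed that this game need not have an ordinal potential, and pointed to the lack of a general tool for such utilities. Later work varies the behavior of clients or the weights of agents, with support as the objective~\cite{benporat,cohen,deng}.

Support and victory are only two of the goals that an agent may have. A party may care about its vote share, its seats, its rank, its margin, or its chance of winning a noisy election. The effect of this choice is an old question in spatial competition~\cite{aranson,denzau}. Since guaranteed equilibrium is a main virtue of limited attraction, one would like to know exactly which objectives preserve it.

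The same question arises for congestion games~\cite{rosenthal}, where the closest work is on social context. Ashlagi \emph{et al.}~\cite{ashlagi}, Bil\`o \emph{et al.}~\cite{bilo1,bilo2} and Hoefer and Skopalik~\cite{hoefer} fix the form of the preferences, such as a rank, a minimum, a maximum or a linear combination of payoffs. They then ask which games or social networks admit an equilibrium or a potential. Characterizations that range over all functional forms are known for other ingredients of these games: aggregation over resources~\cite{kukushkin}, cost functions in weighted games~\cite{harks}, and sharing rules~\cite{gopal}. We know of none for the way in which a player evaluates the payoffs of all players. This paper gives such characterizations.

\subsection{Results and contributions}

All objectives below are anonymous and monotone (Definition~\ref{def:objective}). The number $n\ge2$ of agents is arbitrary and fixed.

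\begin{itemize}
\item Suppose that a tie with a rival does not protect an agent from low utility. Then an objective guarantees equilibrium in all congestion games if and only if it has a \emph{benchmark}: apart from criteria common to all agents, agent $i$ ranks outcomes by $s_i-h(s)$, with the same function $h$ for everyone (Theorem~\ref{thm:congestion}). No continuity is assumed. For these objectives, guaranteed existence therefore forces convergence of better responses.

\item Attraction games are far more restricted than congestion games. Still, a continuous objective that values own support above that of any single rival guarantees equilibrium in attraction games, of arbitrary client mass, if and only if it equals $\varphi(s_i-h(s))$ (Theorem~\ref{thm:regular}). Every other such objective fails on the line with equal widths and at most two locations per agent. It also fails in the plane with free location.

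\item We classify all rules, continuous or not, that divide a fixed prize according to vote shares. Those that guarantee equilibrium in attraction games with positive supports depend only on rank, and have at most one prize strictly between the largest and the smallest (Theorem~\ref{thm:electoral}). The counterexamples are planar, with at most two locations per agent.

\item Among such rules that give almost the whole prize for a landslide, winner utility is the only one that guarantees equilibrium (Theorem~\ref{thm:winner}). Every other one fails in the original one-dimensional model, with uniform clients and suitable unequal widths.
\end{itemize}

That a benchmark is sufficient is the easy direction. It includes winner utility for all numbers of agents and all widths. The main work lies in the converses. We leave open whether necessity in Theorems~\ref{thm:regular} and~\ref{thm:electoral} holds on the line with free location.

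Section~\ref{sec:model} sets up the model. Sections~\ref{sec:congestion}, \ref{sec:regular} and~\ref{sec:electoral} prove the three characterizations, and Section~\ref{sec:winner} singles out winner utility.

\section{Limited attraction with general objectives}
\label{sec:model}

\begin{definition}[Attraction game]
An attraction game consists of an integrable client density $f\ge0$ on $\R^d$ and, for each agent $i$, a compact convex set $K_i$ and a nonempty compact set $L_i$ of locations. At $x_i\in L_i$, the agent attracts the clients in $R_i=x_i+K_i$. If $c(y,\vec x)$ is the number of regions containing $y$, her support is
\[
s_i(\vec x)=\int_{R_i}\frac{f(y)}{c(y,\vec x)}\,\mathrm dy .
\]
The game has \emph{free location} if $f$ vanishes outside a box $\Omega$ and $L_i=\{x: x+K_i\subseteq\Omega\}$ for all $i$. It is \emph{positive} if all supports are positive at all profiles.
\end{definition}

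The model of~\cite{shen} is the case of free location in $\Omega=[0,1]$ with $\int f=1$. We do not normalize the total mass, since an objective may depend on the size of the market. Finite sets $L_i$ describe parties that choose among a few nominees, as in~\cite{harrenstein}.

As in~\cite{shen}, let $\Phi(\vec x)=\int f(y)\sum_{k=1}^{c(y,\vec x)}\frac1k\,\mathrm dy$. Removing agent $i$ lowers $\Phi$ by exactly $s_i$, so
\begin{equation}\label{eq:potential}
\Phi(x_i',\vec x_{-i})-\Phi(\vec x)=s_i(x_i',\vec x_{-i})-s_i(\vec x).
\end{equation}
By dominated convergence, $\Phi$ and the $s_i$ are continuous.

In a \emph{congestion game}, each agent picks one of her allowed subsets of a finite set of resources. A resource pays each user a real amount that depends on its number of users. We again write $s_i$ for the total paid to agent $i$, and we consider only games in which these totals are nonnegative. Every congestion game has a function $\Phi$ satisfying~\eqref{eq:potential}~\cite{rosenthal}. Conversely, every finite game with such a function is a congestion game, up to the names of the strategies~\cite[Theorem~3.2]{monderer}.

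\begin{definition}[Objective]\label{def:objective}
An objective is a map $U=(U_1,\dots,U_n)$ from $\R^n_+=[0,\infty)^n$ to $\R^n$ that is
\begin{itemize}
\item anonymous: permuting the coordinates of $s$ permutes those of $U(s)$ in the same way;
\item monotone: $U_i$ is nondecreasing in $s_i$ and nonincreasing in $s_j$ for each $j\ne i$.
\end{itemize}
\end{definition}

\begin{definition}[Nash equilibrium]
A profile $\vec x$ is an equilibrium under $U$ if no agent $i$ can raise $U_i(s(\vec x))$ by changing only her own strategy. The objective \emph{guarantees equilibrium} in a class of games if every $n$-agent game in the class has an equilibrium under $U$.
\end{definition}

Support utility is $U_i=s_i$. Winner utility splits one unit equally among the agents of largest support. Throughout, $e_i$ denotes the $i$th unit vector and $\delta(s)=s_1-s_2$.

\medskip
{\bf Example.} Let the clients be uniform on $[0,1]$. Two agents of widths $0.2$ and $0.1$ locate freely and maximize their vote shares $s_i/(s_1+s_2)$. Agent 1 can always cover the interval of agent 2 and get the share $3/4$. Agent 2 can always move away and get $1/3$. Since $3/4+1/3>1$, there is no equilibrium.

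\section{Existence of Nash equilibrium in the congestion game setting}
\label{sec:congestion}

Adding the same function to all payoffs preserves~\eqref{eq:potential}. This is familiar from games with uniform altruism~\cite{chen,milchtaich}, and a related fact about relative payoffs of two players appears in~\cite{duersch}. We need an ordinal version.

\begin{definition}[Benchmark]
An objective has a benchmark if there are a function $h:\R^n_+\to\R$ and maps $W,V$ from $\R^n_+$ to totally ordered sets such that, for all $i,s,t$,
\begin{equation}\label{eq:benchmark}
U_i(t)>U_i(s)\ \Longrightarrow\
\bigl(W(t),\,t_i-h(t),\,V(t)\bigr)>\bigl(W(s),\,s_i-h(s),\,V(s)\bigr)
\end{equation}
in the lexicographic order.
\end{definition}

The criteria $W$ and $V$ are the same for all agents. Only the middle term depends on $i$.

\begin{lemma}\label{lem:sufficient}
Suppose that $U$ has a benchmark. Then in every congestion game, every sequence of improving moves is finite. If moreover $W$ is constant, $h$ is continuous, and $V$ is real-valued and either continuous or of finite range, then $U$ guarantees equilibrium in all attraction games.
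\end{lemma}
\begin{proof}
By~\eqref{eq:potential} and~\eqref{eq:benchmark}, every improving move raises
\[
\bigl(W(s(\vec x)),\ \Phi(\vec x)-h(s(\vec x)),\ V(s(\vec x))\bigr)
\]
lexicographically. This proves the first claim. Under the further assumptions, the maximizers of $\Phi-h\circ s$ form a nonempty compact set. A profile that maximizes $V\circ s$ on this set is an equilibrium.
\end{proof}

{\bf Example.} The following objectives satisfy all assumptions of Lemma~\ref{lem:sufficient}.
\begin{itemize}
\item For winner utility, let $h=\max_js_j$ and let $V$ be the reciprocal of the number of winners. An agent who improves either becomes a winner, so that $s_i-h$ rises to $0$, or remains a winner and raises $V$.
\item For the margin $s_i-\max_{j\ne i}s_j$, take the same $h$, and let $V$ be the gap between the two largest supports.
\item For the logit winning probability $P_i=e^{s_i}/\sum_je^{s_j}$, let $h=\log\sum_je^{s_j}$ and let $V$ be constant.
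\end{itemize}

For the converse we assume that ties give no protection:
\begin{equation}\tag{T}\label{eq:T}
\text{for every $s$ there is a $t$ with $t_1=t_2$ and $U_1(t)\le U_1(s)$.}
\end{equation}
When $n\ge3$, this holds for support utility, vote share and the three objectives above: take $t$ to be a large multiple of $e_3$.

\begin{theorem}\label{thm:congestion}
For an objective $U$ that satisfies~\eqref{eq:T}, the following are equivalent.
\begin{enumerate}
\item[(a)] $U$ guarantees equilibrium in congestion games.
\item[(b)] $U$ has a benchmark.
\item[(c)] In every congestion game, every sequence of improving moves under $U$ is finite.
\end{enumerate}
\end{theorem}

A \emph{step} of agent $i$ from $s$ to $t$ is a pair of vectors with $U_i(t)>U_i(s)$, and its \emph{gain} is $t_i-s_i$. A \emph{chain} is a finite sequence of steps, each starting where the previous one ends. Its gain is the sum of their gains. A \emph{loop} is a nonempty chain that ends where it starts. The main point is to turn a loop of nonpositive gain into a game that has no equilibrium at all.

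\begin{lemma}\label{lem:loop}
If $U$ satisfies~\eqref{eq:T} and guarantees equilibrium in congestion games, then every loop has positive gain.
\end{lemma}
\begin{proof}
Suppose that a loop has gain at most $0$. Let its $r$th step lead from $s^{r-1}$ to $s^r$ and belong to agent $i_r$, with cyclic indices. Consecutive steps of one agent can be merged without changing the gain, and no loop consists of a single step. So we may assume $i_r\ne i_{r+1}$ for all $r$. Running the loop twice makes its length $2m$, with $m\ge2$. Its gain is
\[
\sum_r\bigl(s^r_{i_r}-s^r_{i_{r+1}}\bigr).
\]

Permute the coordinates of each $s^r$ so that $(i_r,i_{r+1})$ becomes $(1,2)$ for odd $r$ and $(2,1)$ for even $r$. By anonymity, we obtain a loop of the same gain in which agents 1 and 2 alternate. Write $p^k=s^{2k-1}$ and $q^k=s^{2k}$, with $k$ taken modulo $m$. Then
\begin{equation}\label{eq:alternate}
U_1(p^k)>U_1(q^{k-1}),\qquad U_2(q^k)>U_2(p^k),
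\end{equation}
and the gain is $\sum_k(\delta(p^k)-\delta(q^k))$. By monotonicity, raising the first coordinate of $p^1$ preserves~\eqref{eq:alternate}. So we may assume that the gain is exactly $0$.

We build a game in which agent 1 picks one of $m$ rows, agent 2 picks one of $m$ columns, and every other agent has one strategy. Put the payoff vector $p^k$ in cell $(k,k)$ and $q^k$ in cell $(k,k+1)$. By~\eqref{eq:alternate}, none of these $2m$ cells is an equilibrium. They form one cycle through the rows and columns, along which the alternating sum of $\delta$ vanishes. Hence there are numbers $\alpha_k,\beta_l$ such that $\delta=\alpha_k-\beta_l$ in each of these cells $(k,l)$.

Now consider any other cell $(k,l)$.

{\it Case 1:} $\alpha_k\le\beta_l$. By~\eqref{eq:T}, choose $t$ with $t_1=t_2$ and $U_1(t)\le U_1(q^{l-1})$. Put $t+(\beta_l-\alpha_k)e_2$ in the cell. Agent 1 gets less than $U_1(p^l)$, so she gains by moving to row $l$.

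{\it Case 2:} $\alpha_k>\beta_l$. By~\eqref{eq:T} and anonymity, choose $t$ with $t_1=t_2$ and $U_2(t)\le U_2(p^k)$. Put $t+(\alpha_k-\beta_l)e_1$ in the cell. Agent 2 gains by moving to column $k+1$.

The game has no equilibrium under $U$. Every cell satisfies $\delta=\alpha_k-\beta_l$, so $\Phi=s_1+\beta_l=s_2+\alpha_k$ satisfies~\eqref{eq:potential}. The game is therefore a congestion game, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:congestion}]
Lemma~\ref{lem:sufficient} gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(a) is immediate. Assume (a). We obtain $h$ by the construction that Rockafellar~\cite{rockafellar} used for cyclically monotone maps.

Call two vectors equivalent if a chain, possibly empty, leads from each to the other. Chains partially order the equivalence classes. Extend this order to a total order~\cite{szpilrajn}, and let $W(s)$ be the class of $s$. Every step between different classes raises $W$.

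Fix a root in each class. Let $h(s)$ be the infimum of the gains of chains to $s$ from the root of its class. This is finite, because appending a fixed chain from $s$ back to the root gives a nonnegative total gain by Lemma~\ref{lem:loop}. For a step of agent $i$ from $s$ to $t$ inside one class we have $h(t)\le h(s)+t_i-s_i$, that is,
\[
t_i-h(t)\ge s_i-h(s).
\]
Call the step tight if equality holds. A loop of tight steps would have gain $0$, so there is none. Hence some total order on $\R^n_+$ makes every tight step increasing. With $V$ the identity map into this order,~\eqref{eq:benchmark} holds.
\end{proof}

\section{Existence of Nash equilibrium in the regular objective setting}
\label{sec:regular}

The game in Lemma~\ref{lem:loop} is usually not an attraction game. For instance, in an attraction game a move changes a rival's support by a factor of at most two. We now show that attraction games alone force a benchmark for a large class of continuous objectives.

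\begin{definition}[Regular objective]
An objective is regular if it is continuous and $U_i(s+\tau(e_i+e_j))>U_i(s)$ for all $s$, all $\tau>0$ and all $j\ne i$.
\end{definition}

In words, an agent is glad to gain a client even if one rival gains a client too. Support utility is regular. For $n\ge3$, so is the probability of winning when the supports are perturbed by i.i.d.\ noise with an everywhere positive density. A regular $U_i$ is strictly increasing in $s_i$, as one sees by adding $\tau(e_i+e_j)$ and then removing $\tau e_j$.

\begin{theorem}\label{thm:regular}
For a regular objective $U$, the following are equivalent.
\begin{enumerate}
\item[(a)] $U$ guarantees equilibrium in attraction games on the line with equal widths and at most two locations per agent.
\item[(b)] $U$ guarantees equilibrium in planar attraction games with free location whose regions are axis-parallel rectangles.
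\item[(c)] $U$ guarantees equilibrium in all attraction games and all congestion games.
\item[(d)] There are a continuous $h:\R^n_+\to\R$ and a continuous, strictly increasing function $\varphi$ on an interval such that
\[
U_i(s)=\varphi\bigl(s_i-h(s)\bigr)\qquad\text{for all $i$ and $s$.}
\]
\end{enumerate}
\end{theorem}

The idea is to test $U$ on a family of $2\times2$ games that fit into both (a) and (b). The tests show that $s_1-s_2$ is locally an additive function of $U_1$ and $U_2$. We then join the local representations.

\begin{definition}[Path market]
In a path market, agent 1 picks an option $a\in\{0,1\}$, agent 2 picks $b\in\{0,1\}$, and every other agent has a single option. The clients form the following groups, each of nonnegative mass.
\begin{itemize}
\item Every option of every agent has a private group.
\item For each $(a,b)$, a group of mass $2o_{ab}$ is attracted by option $a$ of agent 1 and by option $b$ of agent 2. We require $o_{00}=0$ or $o_{01}=0$.
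\item A group of mass $2\kappa$ is attracted by option $0$ of agent 1 and by one agent $k\ge3$. If $n=2$, this group is absent and $\kappa=0$.
\end{itemize}
A group is split equally among the agents whose chosen options attract it.
\end{definition}

\begin{lemma}\label{lem:embed}
Let $U$ be regular. If some path market has no equilibrium under $U$, then (a) and (b) of Theorem~\ref{thm:regular} both fail.
\end{lemma}
\begin{proof}
{\it The line.} Rename the options of agent 2 so that $o_{01}=0$. Place intervals $C,A_0,B_0,A_1,B_1$ of equal width in this order, so that exactly the consecutive ones overlap and each has a part of its own. Agent 1 chooses between $A_0$ and $A_1$, agent 2 between $B_0$ and $B_1$, and agent $k$ occupies $C$. The other agents occupy further disjoint intervals. Spread each group over the part of the line covered by exactly the options that attract it. The resulting attraction game is the given market.

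{\it The plane.} Let $M\ge5$ be an integer. Give agent $i$ a rectangle of width $M^{\gamma_i}$ and height $M^{-\gamma_i}$, where $\gamma_1=0$, $\gamma_2=-1$, $\gamma_k=1$, and the other exponents are distinct integers that are at least $2$. To each option we assign one position of its agent's rectangle, called its \emph{lane}. The lanes of agents 1 and 2 are
\[
A_a=[0,1]\times[3a,3a+1],\qquad B_b=[b/2,\,b/2+1/M]\times[0,M],
\]
and the lane of agent $i\ge3$ is $[0,M^{\gamma_i}]\times[0,M^{-\gamma_i}]$. Spread each private group uniformly over its lane, and each shared group uniformly over the intersection of its two lanes. Let $f$ be the sum of these densities, and allow free location in a box containing all lanes.

The \emph{owners} of a group are the agents who can attract it in the market. A private group fills a rectangle of its owner's shape. The groups of agents 1 and 2 fill $M^{-1}\times1$ rectangles, and the group of agents 1 and $k$ fills a $1\times M^{-1}$ rectangle. Comparing side lengths shows that an agent can never cover more than a fraction $1/M$ of a group that she does not own. Let $\hat s$ be the support vector obtained by ignoring all coverage by non-owners. Then $\|s-\hat s\|=O(1/M)$, uniformly over all profiles.

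Suppose that there is an equilibrium for every $M$. Agent 1 cannot meet both her lanes at once, and neither can agent 2. Passing to a subsequence, we find fixed $a,b$ such that in equilibrium agent 1 misses $A_{1-a}$ and agent 2 misses $B_{1-b}$. Call $A_a$, $B_b$ and the lanes of the other agents \emph{current}.

If agent $i$ moves onto her current lane, she keeps all the clients that she owns and covers, and she may add others. In the computation of $\hat s$, each added client was attracted by nobody or by exactly one other agent. So the move changes $\hat s$ by
\[
\lambda_ie_i+\sum_{j\ne i}\mu_{ij}(e_i-e_j),\qquad \lambda_i,\mu_{ij}\ge0,
\]
where $\lambda_i+2\sum_j\mu_{ij}$ is the mass added. Pass to a subsequence along which $\hat s$ and all these coefficients converge. If a coefficient of agent $i$ had a positive limit, the limiting change would strictly raise $U_i$. By continuity, her move would be improving for large $M$. Hence all coefficients tend to $0$.

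Thus every agent covers all but a vanishing mass of her own groups in her current lane. The equilibrium supports therefore tend to the supports of the market at $(a,b)$. If agent 1 or agent 2 moves onto her other lane, the supports tend to those at $(1-a,b)$ or $(a,1-b)$, respectively. One of these moves is improving in the market, and so it is improving for large $M$. This is a contradiction.
\end{proof}

We next use utilities as coordinates. Let $U$ be regular, let $D=(0,\infty)^n$, and put
\[
\Theta(s)=\bigl(U_1(s),U_2(s),z\bigr),\qquad z=(s_3,\dots,s_n).
\]
Consider a nonzero change $(d_1,d_2)$ of $(s_1,s_2)$ with $z$ fixed. If $|d_1|\ge|d_2|$, then regularity and monotonicity show that $U_1$ changes strictly, with the sign of $d_1$. The same holds with the two agents exchanged. Hence $\Theta$ is injective. By invariance of domain, it maps $D$ homeomorphically onto an open set. On this set define
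\[
F(u,v,z)=\delta\bigl(\Theta^{-1}(u,v,z)\bigr).
\]
A change that raises $U_1$ and fixes $U_2$ and $z$ must have $d_1>|d_2|$. So $F$ is strictly increasing in $u$. In the same way, $s_2$ is strictly increasing in $v$ when $u$ and $z$ are fixed.

\begin{lemma}\label{lem:local}
Suppose that $U$ is regular and that every path market has an equilibrium. Then for each $p\in D$ there is an open box $Q_p\ni\Theta(p)$ on which $F(u_0,v,z)-F(u_1,v,z)$ does not depend on $(v,z)$.
\end{lemma}
\begin{proof}
Let $\eta$ be small compared with $\min_ip_i$. Choose $Q_p\subseteq\Theta(D)$ so that $\Theta^{-1}(Q_p)$ lies within distance $\eta$ of $p$. For two points $(u_0,v_0,z_0)$ and $(u_1,v_1,z_1)$ of $Q_p$, define
\begin{align*}
s^{ab}&=\Theta^{-1}(u_b,v_a,z_a),\\
H&=\delta(s^{00})-\delta(s^{01})-\delta(s^{10})+\delta(s^{11}),\\
t^{ab}&=s^{ab}-(-1)^{a+b}\,\frac H8\,(e_1-e_2).
\end{align*}
Consider the $2\times2$ game whose supports at $(a,b)$ are $t^{ab}$. Suppose that $H\ne0$. Then on one diagonal we have $U_1(t^{ab})>u_b$ and $U_2(t^{ab})<v_a$, and on the other both inequalities are reversed. Agent 2 gains by switching on the first diagonal, and agent 1 on the second. Consequently, \emph{if this game is a path market, then $H=0$.}

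The alternating sum of the $\delta(t^{ab})$ is zero by construction. So $\delta(t^{ab})=\alpha_a-\beta_b$ for suitable numbers $\alpha_a,\beta_b$, and we can write
\[
t_1^{ab}=\alpha_a-o_{ab},\qquad t_2^{ab}=\beta_b-o_{ab}.
\]
Adding one constant to all $\alpha_a$, $\beta_b$ and $o_{ab}$, we arrange that $\min o_{ab}=0$. Adjacent entries of $(o_{ab})$ differ by $O(\eta)$, so all entries are $O(\eta)$.

Suppose that $z_1$ is obtained from $z_0$ by raising the coordinate of one agent $k$ by $\kappa\ge0$. Take shared groups of masses $2o_{ab}$ and $2\kappa$. Give option $a$ of agent 1 and option $b$ of agent 2 private groups of masses
\[
\alpha_a-2o_{a0}-2o_{a1}-(1-a)\kappa\qquad\text{and}\qquad \beta_b-2o_{0b}-2o_{1b}.
\]
Give agent $k$ a private group of mass $t^{00}_k-\kappa$, and each remaining agent $l$ one of mass $t^{00}_l$. These masses are within $O(\eta)$ of the coordinates of $p$, hence positive, and the resulting supports are exactly $t^{ab}$. The game is therefore a path market as soon as $o_{00}=0$ or $o_{01}=0$.

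Fix $u_0,u_1$ and put $\Delta(v,z)=F(u_0,v,z)-F(u_1,v,z)$, so that $H=\Delta(v_0,z_0)-\Delta(v_1,z_1)$.

{\it Case 1:} $z_0=z_1$. Then $\kappa=0$, and we may rename the options of agent 1 to meet the condition on $(o_{ab})$. So $H=0$, and $\Delta$ does not depend on $v$.

{\it Case 2:} $z_0$ and $z_1$ are close. Fix $v_0>v_1$ and a point $z$. When $z_0=z_1=z$, Case 1 gives $t^{ab}=s^{ab}$, and hence $t_2^{0b}>t_2^{1b}$ for both $b$. By continuity, these inequalities persist for $z_0,z_1$ in a small cube around $z$. They say that $o_{0b}<o_{1b}$, so $o_{00}=0$ or $o_{01}=0$. Thus $H=0$ whenever $z_0,z_1$ lie in the cube and $z_1$ arises by raising one coordinate of $z_0$. Together with Case 1, this makes $\Delta$ constant on the cube.

So $\Delta$ is locally constant on a box, and therefore constant.
\end{proof}

It remains to pass from local to global additivity. This kind of step is familiar in utility theory~\cite{chateauneuf}, and we give a direct argument.

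\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Lemma~\ref{lem:sufficient} gives (d)$\Rightarrow$(c), and (c) implies (a) and (b). Assume (a) or (b). By Lemma~\ref{lem:embed}, the conclusion of Lemma~\ref{lem:local} holds. Let $I=U_1(D)$, which is an open interval.

First, each level set $\{s\in D:U_1(s)=u\}$ with $u\in I$ is connected. In the coordinates $y=(\log s_1,-\log s_2,\dots,-\log s_n)$, the function $U_1$ is continuous on $\R^n$, nondecreasing in every coordinate, and strictly increasing along $(1,\dots,1)$. Every line in that direction contains points coordinatewise above and below a given point of the level set. So it meets the level set exactly once, at a point that depends continuously on the line. The level set is thus a continuous image of $\R^n$.

For $p\in D$, let $\psi_p(u)=F(u,U_2(p),p_3,\dots,p_n)$ on the $u$-side of $Q_p$. This function is continuous and strictly increasing. If $\Theta(p')\in Q_p$, then Lemma~\ref{lem:local} shows that $\psi_{p'}-\psi_p$ is constant near $U_1(p')$. So the germ of $\psi_p$ at $U_1(p)$, taken up to an additive constant, is locally constant along a level set of $U_1$. By connectedness, it depends only on the value $U_1(p)$. Moreover, $\psi_p$ represents the germ belonging to each value in its domain. Any two of the functions $\psi_p$ therefore differ by a constant on their common interval. Since their domains cover the interval $I$, they join to a continuous, strictly increasing $\psi:I\to\R$ such that $F(u,v,z)-\psi(u)$ is locally independent of $u$.

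By anonymity, $F(v,u,z)=-F(u,v,z)$. So $F(u,v,z)+\psi(v)$ is locally independent of $v$. It follows that
\[
s_1-s_2-\psi(U_1(s))+\psi(U_2(s))
\]
is locally constant on each slice of $D$ with $z$ fixed. The slice is connected, and the expression vanishes when $s_1=s_2$. Hence
\begin{equation}\label{eq:additive}
s_1-\psi(U_1(s))=s_2-\psi(U_2(s))\qquad\text{on }D.
\end{equation}

We extend this identity to the boundary. Since $U_1$ has no maximum, the only value outside $I$ that it can take is $\inf I$. Suppose that it takes this value at $s^*$. After adding $e_2$ to $s^*$, we still have $U_1(s^*)=\inf I$, and $U_2(s^*)\in I$. Letting $s\to s^*$ in~\eqref{eq:additive} shows that $\psi$ has a finite limit at $\inf I$, and we extend $\psi$ by this limit. By continuity,~\eqref{eq:additive} now holds on all of $\R^n_+$.

By anonymity, $h(s)=s_i-\psi(U_i(s))$ does not depend on $i$. This gives (d) with $\varphi=\psi^{-1}$.
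\end{proof}

Support utility and the logit winning probability $P_i$ each guarantee equilibrium. No mixture of them does.

\begin{corollary}
For every $\lambda>0$, the objective $U_i=s_i+\lambda P_i$ fails (a) and (b) of Theorem~\ref{thm:regular}.
\end{corollary}
\begin{proof}
The objective is regular, so otherwise~\eqref{eq:additive} holds. For $s=(y+x,y,\dots,y)$ with $x,y\ge0$, we have
\[
U_1-U_2=g(x):=x+\lambda\,\frac{e^x-1}{e^x+n-1},
\]
and $g$ is an increasing bijection of $[0,\infty)$. For fixed $x$, the utility $U_2$ takes every value $v\ge\lambda$ as $y$ varies. Thus $\psi(v+g(x))-\psi(v)=x$ for all $v\ge\lambda$ and $x\ge0$. This makes $g^{-1}$ additive, and so $g$ is linear. But $g(x)-x$ is bounded and not identically zero.
\end{proof}

\section{Existence of Nash equilibrium in the electoral setting}
\label{sec:electoral}

Electoral systems are usually discontinuous, and they leave parties indifferent between many outcomes. They have a different structure that we can use.

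\begin{definition}[Electoral rule]
An electoral rule is an objective with $U_i\ge0$, $\sum_iU_i=1$ and $U(\lambda s)=U(s)$ for all $\lambda>0$. The \emph{rank rule} with prizes $\pi_1\ge\dots\ge\pi_n$ pays $\pi_r$ for the $r$th largest support, and tied agents share equally the prizes of the positions they occupy.
\end{definition}

Winner utility, vote share, and the expected seat share under the D'Hondt method with ties broken by lot are all electoral rules. (When $s=0$, each agent gets $1/n$.)

\begin{theorem}\label{thm:electoral}
For an electoral rule $U$, the following are equivalent.
\begin{enumerate}
\item[(a)] $U$ guarantees equilibrium in all positive attraction games.
\item[(b)] $U$ guarantees equilibrium in positive planar attraction games with rectangular regions, of any orientation, and at most two locations per agent.
\item[(c)] On positive vectors, $U$ is a rank rule, and at most one position $r$ satisfies $\pi_1>\pi_r>\pi_n$.
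\end{enumerate}
\end{theorem}

Thus equal prizes for the top $k$ agents guarantee equilibrium, and so do a first and a second prize. Three distinct prizes for the top three of at least four agents do not. The proof uses the following local obstruction, which applies to every objective.

\begin{lemma}\label{lem:checker}
Every positive vector has a neighborhood with the following property. If it contains vectors $p,q$ such that, for some $i\ne j$,
\[
p_i-p_j=q_i-q_j,\qquad U_i(q)>U_i(p),\qquad U_j(p)>U_j(q),
\]
then some game of the kind in Theorem~\ref{thm:electoral}(b) has no equilibrium under $U$.
\end{lemma}
\begin{proof}
We build a game in which $i$ picks $a\in\{0,1\}$, $j$ picks $b\in\{0,1\}$, and the supports are $p$ if $a=b$ and $q$ if $a\ne b$. Then $i$ gains by switching when $a=b$, and $j$ gains by switching when $a\ne b$.

Let $J_0=[-2,-1]$ and $J_1=[1,2]$. The regions of $i$ are $A_a=[-3,3]\times J_a$, and those of $j$ are $B_b=J_b\times[-3,3]$. Call $A_a\cap B_b$ the corner $(a,b)$. Every other agent $l$ has one location. Her region is a thin rectangle around a long segment centered at the origin. Its slope is near $1$ if $p_l\ge q_l$, so that it crosses the two corners with $a=b$. Otherwise its slope is near $-1$, and it crosses the two corners with $a\ne b$. We take distinct slopes and thin enough rectangles. Then each group below can be spread over an open set that is covered only by the regions intended for it.

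For each $l\ne i,j$, put mass $\mu=3|p_l-q_l|$ in each of her two corners, inside her rectangle. If $(a,b)$ is one of these corners, the two groups give $4\mu/3$ to $l$ and $\mu/3$ to each of $i$ and $j$. Otherwise they give $\mu$ to $l$ and $\mu/2$ to each of $i$ and $j$. So the support of $l$ at $a=b$, minus her support at $a\ne b$, is $p_l-q_l$. The corresponding differences for $i$ and $j$ are equal to each other.

Next put mass $\nu$ in each of two opposite corners, outside all thin rectangles. Agents $i$ and $j$ each get $\nu/2$ from it if $(a,b)$ is one of these corners, and $\nu$ otherwise. By choosing the pair of corners and $\nu$, we make their common difference equal to $p_i-q_i=p_j-q_j$.

The total mass used so far is $O(\|p-q\|)$. In a small enough neighborhood, it is less than every coordinate of $p$. We can therefore add private groups that bring the supports up to $p$ and $q$, using equal masses for the two regions of $i$ and equal masses for the two regions of $j$.
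\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:electoral}]
Assume (c). Choose $k$ such that $\pi_r=\pi_1$ for $r<k$ and $\pi_r=\pi_n$ for $r>k$. Let $h(s)$ be the $k$th largest support, and let $V(s)$ be the common utility of the agents whose support equals $h(s)$. Agents above $h$ get $\pi_1$, and agents below $h$ get $\pi_n$. So $U_i(t)>U_i(s)$ implies $t_i-h(t)\ge0\ge s_i-h(s)$, and if both are equalities then $V(t)>V(s)$. Lemma~\ref{lem:sufficient}, applied to the rank rule, gives (a). Clearly (a) implies (b).

Assume (b). We first show that only ranks matter. Let $p$ be positive with distinct coordinates, and suppose that $U$ is not constant near $p$. Then there are vectors $q\to p$ with $U(q)\ne U(p)$. Utilities sum to $1$, so along a subsequence there are fixed $i,j$ with $U_i(q)>U_i(p)$ and $U_j(q)<U_j(p)$. Multiply $q$ by $(p_i-p_j)/(q_i-q_j)$. This factor tends to $1$ and does not change $U(q)$. Now Lemma~\ref{lem:checker} contradicts (b). Hence $U$ is locally constant on the convex set $\{s_1>\dots>s_n>0\}$, and so it takes a single value $\pi$ there. Anonymity and monotonicity give $\pi_1\ge\dots\ge\pi_n$.

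Suppose that two positions have prizes strictly between $\pi_n$ and $\pi_1$. Then there are $i$ and $j\ge i+2$ with $\pi_i>\pi_{i+1}$ and $\pi_j>\pi_{j+1}$. Take a positive nonincreasing vector $s$ whose only ties are $s_i=s_{i+1}$ and $s_j=s_{j+1}$. For small $\varepsilon>0$, put
\[
p=s+\varepsilon(e_{i+1}-e_{j+1}),\qquad q=s-\varepsilon(e_{i+1}-e_{j+1}).
\]
Agent $i$ gets $\pi_{i+1}$ at $p$ and $\pi_i$ at $q$. Agent $j$ gets $\pi_j$ at $p$ and $\pi_{j+1}$ at $q$. Their own supports are unchanged, so Lemma~\ref{lem:checker} again contradicts (b). Hence there is a $k$ as in the first paragraph.

Finally, consider a positive vector in which agent $i$ belongs to a block of tied agents occupying positions $r,\dots,r'$. Break all ties by slightly lowering the other supports, or by slightly raising them. Monotonicity gives $\pi_{r'}\le U_i\le\pi_r$. So the agents in blocks before position $k$ get $\pi_1$, and those in blocks after it get $\pi_n$. The block containing position $k$ receives the rest, and by anonymity it shares this equally. This proves (c).
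\end{proof}

\section{Uniqueness of winner utility}
\label{sec:winner}

An electoral rule \emph{respects landslides} if $U_1(1,\varepsilon,\dots,\varepsilon)\to1$ as $\varepsilon\downarrow0$. Vote share and the D'Hondt method have this property. For such rules, counterexamples exist in the one-dimensional model of~\cite{shen} itself.

\begin{theorem}\label{thm:winner}
For an electoral rule $U$ that respects landslides, the following are equivalent.
\begin{enumerate}
\item[(a)] $U$ guarantees equilibrium in all attraction games.
\item[(b)] $U$ guarantees equilibrium on $[0,1]$ with uniform clients, free location and arbitrary widths.
\item[(c)] $U$ is winner utility.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:sufficient} gives (c)$\Rightarrow$(a), and (a) implies (b). Suppose that (c) fails. We extend the example of Section~\ref{sec:model} to show that (b) fails.

Let $g(r)=U_2(r,1,0,\dots,0)$ for $r>1$. For $l\ge3$ and $\varepsilon<1$,
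\[
U_l(r,1,\varepsilon,\dots,\varepsilon)\le U_l(r,\varepsilon,\dots,\varepsilon)\le1-U_1(r,\varepsilon,\dots,\varepsilon),
\]
and the right side tends to $0$ with $\varepsilon$. At $(r,1,\varepsilon,\dots,\varepsilon)$, monotonicity also gives $U_1\le1-g(r)$ and $U_2\le g(r)$. Since utilities sum to $1$, it follows that
\begin{equation}\label{eq:limit}
U_1(r,1,\varepsilon,\dots,\varepsilon)\to1-g(r),\qquad
U_2(r,1,\varepsilon,\dots,\varepsilon)\to g(r)
\end{equation}
as $\varepsilon\downarrow0$. In particular $1-g(r)\ge U_1(r,1,\dots,1)$, so $g(r)\to0$ as $r\to\infty$.

A rule that always gives $0$ to every agent behind the leader is winner utility, by anonymity. So there is an $s$ with $s_1>s_2$ and $U_2(s)>0$. Raising $s_2$ if necessary, we may assume $s_2>0$. Then $g(s_1/s_2)>0$. The iterates of $r\mapsto(3r-1)/2$ starting at $s_1/s_2$ tend to infinity. Hence there is an $r>1$ such that
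\[
g(r)>g(r'),\qquad\text{where }r'=\frac{3r-1}2<2r-1 .
\]

Let $w=1/(r+2n)$, and give the agents the widths $rw,w,\varepsilon w,\dots,\varepsilon w$, with $\varepsilon$ small. Consider any profile.

The rivals of agent 2 cover a length of at most $(r+n)w$ and leave at most $n$ gaps. One gap has length at least $w$. By moving there, agent 2 gets support $w$, and hence utility at least $U_2(r,1,\varepsilon,\dots,\varepsilon)$.

Agent 1 can move so that her interval contains that of agent 2. Then $s_2\le w/2$, and for small $\varepsilon$,
\[
s_1\ge rw-w/2-n\varepsilon w\ge r'w/2 .
\]
So she gets utility at least $U_1(r',1,2\varepsilon,\dots,2\varepsilon)$.

In an equilibrium, each of the two agents would get at least her bound. By~\eqref{eq:limit}, the sum of the bounds tends to $1+g(r)-g(r')>1$. So for small $\varepsilon$ there is no equilibrium.
\end{proof}

\end{document}
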